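# Shrinking Unbiased toward Biased Cross-Validation: A Stein Effect in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased cross-validation needs no smoothness assumptions but is noisy. Biased and plug-in rules are more stable, but they rely on smoothness. We show that this conflict largely disappears when there are several smoothing parameters. For the Gaussian kernel estimator in $d$ dimensions, we apply James–Stein shrinkage to the cross-validated bandwidth matrix. The expected integrated squared error of the resulting estimate exceeds that of unbiased cross-validation by at most $o(1/n)$, uniformly over all densities with a given bound on height and variance. For densities that also have $d+2$ square integrable derivatives, it is smaller by a positive multiple of $1/n$ whenever there are $k\ge3$ smoothing parameters. With an unrestricted bandwidth matrix and $d\ge3$, it is then eventually smaller than the error of the best nonrandom bandwidth as well. At such densities, the fraction of the avoidable error of cross-validation that remains is exponentially small in $k$. Locally uniform lower bounds at compactly supported, infinitely differentiable densities show that the exponential order cannot be improved, and that no selector with one smoothing parameter can meet both benchmarks.

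**Key Words:** Cross-validation; Bandwidth matrices; Kernel density estimation; James–Stein estimation

## 1. Introduction

### 1.1. Motivation and Scope of Paper

The unbiased cross-validation (UCV) method of Rudemo (1982) and Bowman (1984) is asymptotically optimal to first order without smoothness assumptions (Stone 1984). Scott and Terrell (1986) showed that a biased criterion gives a far less variable bandwidth when the density is smooth. They described a tension between "customized" and "generic" cross-validation, and asked how much the unbiased method can be improved. The same tension underlies the later disagreement over plug-in rules (Jones, Marron, and Sheather 1996; Loader 1999).

Each side of that disagreement has a benchmark. A generic selector should do as well as UCV at every density, however rough. A customized selector should do as well, at smooth densities, as the bandwidth that minimizes mean integrated squared error (MISE), which is what plug-in rules estimate. At smooth densities the two benchmarks differ by a term of order $1/n$. We ask whether one selector can meet both to that order.

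The answer depends on the number $k$ of smoothing parameters. For $k=1$ it is no, in the locally uniform sense of Theorem 4.1. Scott and Terrell expected additional parameters to make cross-validation more delicate, and the error of UCV does grow with $k$. However, the share of its avoidable error that a generic selector must retain falls exponentially in $k$ (Theorems 3.1 and 3.2). For unrestricted bandwidth matrices in three or more dimensions, one selector meets the generic benchmark and strictly beats the customized one (Theorem 3.3). All results are for the Gaussian kernel and fixed dimension. Earlier work is discussed in Section 5, and the proofs are collected in Section 6.

We write $R(g)=\int g(x)^2dx$. Integrals over the frequency $t$ are with respect to $dt/(2\pi)^d$. The Frobenius norm of a matrix is $|A|$. For a symmetric bilinear form, $Q(a)$ means $Q(a,a)$.

### 1.2. Example

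Let $f$ be the standard normal density and let the bandwidth matrix be unrestricted. Table I gives the limiting expected excess of the integrated squared error over its smallest value for the sample at hand. The entries are computed from Theorems 2.1 and 3.2.

**Table I.** Asymptotic Excess Error for Normal Data, in Units of $R(f)/n$

| $d$ | $k$ | UCV | best nonrandom bandwidth | shrinkage rule (3.3) | unavoidable part |
|---|---|---|---|---|---|
| 1 | 1 | 0.88 | 0.38 | 0.88 | 0.28 |
| 2 | 3 | 2.72 | 0.97 | 1.31 | 0.72 |
| 3 | 6 | 5.64 | 1.73 | 1.54 | 1.35 |
| 4 | 10 | 9.70 | 2.67 | 2.26 | 2.20 |

For $d=4$, shrinkage removes more than 99% of the avoidable error of UCV. By Theorem 3.1, this gain is not paid for at any other density of bounded height and variance.

## 2. Asymptotic Regret Theory

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. With $\phi_H$ the $N(0,H)$ density, put
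$$\hat f_H(x)=\frac1n\sum_{i=1}^n\phi_H(x-X_i),\qquad ISE(H)=R(\hat f_H-f),\qquad MISE(H)=E\,ISE(H).$$
The bandwidth matrix lies in $\mathcal S$, which is the space of scalar, diagonal, or unrestricted symmetric matrices. Its dimension $k$ is $1$, $d$, or $d(d+1)/2$. All derivatives are taken within $\mathcal S$.

A selector is a statistic with values in $\mathcal H_n=\{H\in\mathcal S:n^{-2}I\preceq H\preceq n^2I\}$. Its *regret* is
$$r_n(f,\hat H)=n\,E\Big[ISE(\hat H)-\min_{\mathcal H_n}ISE\Big].$$
A difference of regrets is therefore $n$ times a difference of expected errors.

Let $\psi$ and $\psi_n$ be the true and empirical characteristic functions. Put
$$s=|\psi|^2,\qquad \hat s=\frac{n|\psi_n|^2-1}{n-1},\qquad \kappa_H(t)=\exp(-t'Ht/2).$$
The usual leave-one-out criterion is
$$UCV(H)=R(\hat f_H)-2\int\kappa_H\hat s. \tag{2.1}$$
We write $\hat H_{UCV}$ and $H_{MISE}$ for global minimizers over $\mathcal H_n$, with ties broken measurably.

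We use two conditions on the density.

**(C1)** $f\in\mathcal F_M$, which means that $f\le M$ and $E|X-EX|^2\le M$.

**(C2)** $f$ has square integrable derivatives up to order $d+2$.

A density satisfying both is called *smooth*. We write $f_n\Rightarrow f$ if $f$ and all $f_n$ lie in one class $\mathcal F_M$ and $f_n\to f$ in the Sobolev norm of (C2). This includes a fixed smooth density. None of our selectors uses $M$.

For smooth $f$, the asymptotic MISE is
$$AMISE(H)=V(H)+\tfrac14R(\operatorname{tr}H\nabla^2f),\qquad V(H)=\frac{(4\pi)^{-d/2}}{n\sqrt{\det H}}.$$
It is strictly convex, with minimizer $H^*$. Let $Q^*$ and $S^*$ be the Hessians of $AMISE$ and $V$ at $H^*$, and let $\Omega^*(B)=\operatorname{Var}\{\operatorname{tr}B\nabla^2f(X)\}$. These forms do not depend on $n$. With $\Lambda=Q^{*-1}S^*$, define
$$\mathcal A(f)=R(f)\operatorname{tr}\Lambda,\qquad \mathcal I(f)=\tfrac12\operatorname{tr}(Q^{*-1}\Omega^*),\qquad p(f)=\frac{\operatorname{tr}\Lambda}{\lambda_{\max}(\Lambda)}. \tag{2.2}$$

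**Theorem 2.1.** *If $f_n\Rightarrow f$, then*
$$r_n(f_n,\hat H_{UCV})\to\mathcal I(f)+\mathcal A(f),\qquad r_n(f_n,H_{MISE})\to\mathcal I(f)+2^{-d/2-2}\mathcal A(f).$$
*The second limit is also a lower bound for $\liminf r_n(f_n,\hat H)$ whenever $H_{MISE}^{-1}\hat H-I=o_p(n^{-d/(2d+8)})$.*

The last statement covers every root-$n$ plug-in rule. We shall see that $\mathcal A$ is the avoidable part of the regret of UCV and $\mathcal I$ the unavoidable part. The quantity $p(f)$ is an effective number of smoothing parameters, and it is large whenever $k$ is.

**Lemma 2.1.** *For every smooth $f$, the eigenvalues of $\Lambda$ lie in $[\frac12,1]$, and one of them is $\lambda_0=(d+2)/(d+4)$. Hence $p(f)\ge(k+1)/2$, and $p(f)>2$ if $k\ge3$. For unrestricted matrices, $p(f)\ge\lambda_0k$.*

For the example of Section 1.2, Gaussian moments give $\Lambda=\lambda_0\,\mathrm{Id}$ and
$$\frac{\mathcal I}{R(f)}=\frac{2}{d+4}\left[\Big(\frac43\Big)^{d/2}\Big\{\frac{4(k-1)}9+\frac{16d+8}{9(d+2)}\Big\}-\frac d{d+2}\right].$$

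## 3. Cross-Validation Algorithms and Theory

### 3.1. A Biased Criterion

If $f$ is smooth, the high frequencies in the second term of (2.1) contribute mostly noise. With $T=n^{1/(2d+5)}$, define the truncated criterion
$$TCV(H)=R(\hat f_H)-2\int_{|t|\le T}\kappa_H\hat s, \tag{3.1}$$
and let $\hat H_{TCV}$ minimize it over $\mathcal H_n$. This is our customized selector. It adapts the efficient selector of Hall and Johnstone (1992), using a frequency cutoff as in Chiu (1991).

We measure the agreement between the two criteria by
$$\hat\Gamma=\max_{H\in\mathcal H_n}\frac{TCV(H)-UCV(H)}{V(H)+v_n},\qquad v_n=n^{-4/(d+4)}, \tag{3.2}$$
and set $\hat\omega=\min\{1,(2-\hat\Gamma\log n)_+\}$. This weight vanishes when the data show substantial fine structure.

### 3.2. Shrinkage Cross-Validation

Let $\hat Q$ and $\hat S$ be the Hessians of $UCV$ and $V$ at $\hat H_{UCV}$, and let $\hat\Lambda=\hat Q^{-1}\hat S$. Put
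$$\|B\|^2=\tfrac n2\hat Q(B),\qquad \hat R=\int_{|t|\le T}|\psi_n|^2,\qquad \hat c=2\hat R\,\{\operatorname{tr}\hat\Lambda-2\lambda_{\max}(\hat\Lambda)\}_+ .$$
With $\Delta=\hat H_{TCV}-\hat H_{UCV}$, the basic rule is
$$\hat H_0=\hat H_{UCV}+\hat\omega\min\Big\{1,\frac{\hat c}{\|\Delta\|^2}\Big\}\Delta. \tag{3.3}$$
It is a weighted average of the two cross-validated matrices.

Dimension three requires a refinement. Let $\Pi$ be the projection, in the norm $\|\cdot\|$, onto the cone
$$\mathcal C=\{B\in\mathcal S:\hat Q(B,B')\ge0\text{ for all }B'\succeq0\text{ in }\mathcal S\}.$$
For a constant $K\ge0$, define
$$\delta_0(\Delta)=\Big(1-\frac{\hat c}{\|\Delta\|^2}\Big)_+\Delta,\qquad \delta_K=\delta_0+\min\Big\{1,\frac{K\hat R}{\|\Delta\|^2}\Big\}(\Pi\delta_0-\delta_0), \tag{3.4}$$
with $\delta_K(0)=0$, and put
$$\hat H_K=\hat H_{UCV}+\hat\omega\{\Delta-\delta_K(\Delta)\}.$$
For $K=0$ this is (3.3). If $\hat Q$ is not positive definite, or the result is outside $\mathcal H_n$, we use $\hat H_{UCV}$.

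### 3.3. Comparison with the Two Benchmarks

The first result assumes no smoothness.

**Theorem 3.1.** *For every $d$, $\mathcal S$, $K\ge0$, and $M$,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F_M}\big[r_n(f,\hat H_K)-r_n(f,\hat H_{UCV})\big]\le0. \tag{3.5}$$

For real $p>2$, let
$$\rho(p)=2P(\chi^2_p>2p-4)-P(\chi^2_{p+2}>2p-4).$$
For example, $\rho(3)=.296$, $\rho(6)=.043$, and $\rho(10)=.008$.

**Theorem 3.2.** *If $f_n\Rightarrow f$, then $r_n(f_n,\hat H_{TCV})\to\mathcal I(f)$, and*
$$r_n(f_n,\hat H_K)\to\mathcal I(f)+\alpha_K(f)\mathcal A(f)$$
*for a number $\alpha_K(f)$ with the following properties.*

*(a) $\alpha_K(f)\le\rho(p)<1$ whenever $2<p\le p(f)$. In particular, $\alpha_K(f)<1$ if $k\ge3$.*

*(b) $\alpha_0(f)=\rho(k)$ if $k\ge3$ and the eigenvalues of $\Lambda$ are equal.*

*(c) $\alpha_K(f)\le e^{-k/14}$ if $k\ge7$.*

**Theorem 3.3.** *Let the bandwidth matrix be unrestricted. Suppose that $d\ge4$ and $K\ge0$, or that $d=3$ and $K=30$. Then $\hat H_K$ satisfies (3.5), and $\alpha_K(f)<2^{-d/2-2}$ for every smooth $f$. Consequently, whenever $f_n\Rightarrow f$,*
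$$\lim_{n\to\infty}n\Big[E\,ISE(\hat H_K)-\min_{\mathcal H_n}MISE\Big]<0.$$

## 4. Limits on the Improvement

The next theorem applies to all selectors.

**Theorem 4.1.** *Let $f_0\in\mathcal F_{M/2}$ be infinitely differentiable with compact support. Suppose that a selector $\hat H$ and real numbers $\alpha$ and $\beta\ge1$ satisfy*
$$\limsup_n r_n(f_n,\hat H)\le\mathcal I(f_0)+\alpha\mathcal A(f_0)\quad\text{whenever }f_n\Rightarrow f_0, \tag{4.1}$$
$$\limsup_n\sup_{f\in\mathcal F_M}\big[r_n(f,\hat H)-r_n(f,\hat H_{UCV})\big]\le(\beta-1)\mathcal A(f_0). \tag{4.2}$$
*Then $\alpha\ge e^{-7\beta k}$. If $k=1$ and $\beta=1$, then $\alpha\ge1/e$.*

There are three consequences.

First, for $k\ge7$ the best fraction $\alpha$ compatible with (3.5) lies between $e^{-7k}$ and $e^{-k/14}$.

Second, $1/e>2^{-d/2-2}$ for every $d$. With a scalar bandwidth, and in particular on the line, no selector satisfying (3.5) matches $H_{MISE}$ in the sense of (4.1).

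Third, a selector with $\alpha=0$, such as $\hat H_{TCV}$, has unbounded worst-case excess regret relative to UCV.

## 5. Discussion, Conclusions, and Other Work

### 5.1. Other Related Work

Hall and Marron (1987) found the limit laws behind Theorem 2.1 for $d=1$. Sain, Baggerly, and Scott (1994) and Duong and Hazelton (2005) studied multivariate selectors. The closest earlier work is Hall and Johnstone (1992). For a single bandwidth, they found the information bound for estimating the ISE-optimal value and a selector that attains it. The division of the regret into $\mathcal I$ and $\mathcal A$ is in essence theirs. Fan and Marron (1992) gave the corresponding bound for $H_{MISE}$. Mammen et al. (2011) combined selectors with fixed weights, and Hjort (2026) proposed semiparametric compromises. These analyses assume a smooth density. We know of no earlier selector shown to meet both benchmarks.

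The shrinkage rule comes from James and Stein (1961), with the constant of Bock (1975) and the risk identity of Stein (1981). Green and Strawderman (1991) used such rules to combine biased and unbiased estimators, and Hansen (2016) developed their local asymptotics in parametric models. Bickel (1983) studied minimax estimation subject to doing well at one point. Our central limit argument follows Hall (1984). Random oscillating alternatives appear in Bickel and Ritov (1988), and the last step of Section 6.7 uses the method of Hodges and Lehmann (1951).

### 5.2. Explanation of the Improvement

The slope of $TCV-UCV$ has $k$ components. Each is a sum of noise and a signal from the fine structure of $f$. Unbiased cross-validation treats the whole slope as signal, while the biased criterion treats it as noise. When the two criteria roughly agree, the slope is asymptotically normal with an estimable covariance, and the avoidable regret is a quadratic loss for estimating its mean. UCV is the usual estimator of that mean, so Stein's improvement applies. Smooth densities correspond to mean zero, where a positive-part rule gains most.

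### 5.3. Discussion

The results are asymptotic, and convergence may be slow. The cutoff $T$ and the weight $\hat\omega$ were chosen for the proofs and would need calibration in practice. We have not determined the best constant in the exponent. For unrestricted matrices with $d=2$, shrinkage improves on UCV at every smooth density, but we do not know whether both benchmarks can be met. Spatially varying bandwidths are another natural setting for the same idea.

## 6. Proofs of Results

Positive constants $C$ and $c_1$ may change from line to line and do not depend on $n$ or $f\in\mathcal F_M$. An event is *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$, uniformly on $\mathcal F_M$. Since $ISE\le Cn^d$ on $\mathcal H_n$, such complements contribute $o(1)$ to any regret.

### 6.1. Proof of Lemma 2.1

Put $u=H^{*1/2}t$ and $V^*=V(H^*)$, and write $H=H^{*1/2}(I+A)H^{*1/2}$ with $A\in\mathcal S$. Then
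$$AMISE/V^*=\det(I+A)^{-1/2}+\frac1{4V^*}\int(|u|^2+u'Au)^2s .$$
The gradient vanishes at $A=0$, so
$$\int|u|^2(u'au)\,s=V^*\operatorname{tr}a,\qquad a\in\mathcal S. \tag{6.1}$$
The Hessian there is $Q=S+P$, where
$$S(a)=\tfrac14(\operatorname{tr}a)^2+\tfrac12|a|^2,\qquad P(a)=\frac1{2V^*}\int(u'au)^2s. \tag{6.2}$$
In these coordinates $\Lambda=Q^{-1}S$.

Since $(u'au)^2\le|u|^2u'a^2u$ and $a^2\in\mathcal S$, equation (6.1) gives $P(a)\le|a|^2/2$. Thus $S\le Q\le2S$. Also $P(I,a)=\frac12\operatorname{tr}a$ and $S(I,a)=\frac{d+2}4\operatorname{tr}a$, so $I$ is an eigenvector of $\Lambda$ with eigenvalue $\lambda_0$. It follows that $p(f)\ge1+(k-1)/2$. For $k=3$, equality would require the eigenvalues $1,\frac12,\frac12$, which is impossible because $\frac12<\lambda_0<1$.

For unrestricted matrices, inverting $S$ gives $\sup_a(u'au)^2/S(a)=2|u|^4(d+1)/(d+2)$. By (6.1), $\operatorname{tr}S^{-1}P=2k/(d+2)$. Jensen's inequality for $1/(1+x)$ now gives $p(f)\ge\operatorname{tr}\Lambda\ge\lambda_0k$. ∎

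### 6.2. Uniform Approximation of the Criteria

Let $w$ be real, even, bounded, and integrable, with inverse Fourier transform $\check w$. The Hoeffding decomposition is
$$\int w\hat s=\int ws+2L(w)+U(w).$$
Here $L(w)$ is the centered sample mean of $(\check w*f)(X_i)$. The term $U(w)$ is the average over $i\ne j$ of the kernel $\check w(X_i-X_j)$, centered in both variables. We have $EL(w)^2\le Mn^{-1}\int w^2s$, and for each $q\ge2$,
$$\|L(w)\|_q\le C\Big[\Big(\frac1n\int w^2s\Big)^{1/2}+\frac1n\Big(\int w^2\Big)^{1/2}\Big],\qquad
\|U(w)\|_q\le C\Big[\frac1n\Big(\int w^2\Big)^{1/2}+\frac1{n^{3/2}}\int|w|\Big]. \tag{6.3}$$

To prove these, recall that Bernstein's inequality gives $\|\sum_{i\le n}Z_i\|_q\le C(\sqrt n\|Z_1\|_2+\|Z_1\|_\infty)$ for centered i.i.d. variables. The first bound follows because $|\check w*f|^2\le M\int w^2$. For the second, write the sum over $i<j$ as a martingale in $j$, and use Burkholder's inequality in the form $\|\sum D_j\|_q^2\le C\sum\|D_j\|_q^2$. Then apply the Bernstein bound to $D_j$ conditionally on $X_j$. The centered kernel is bounded by $4\int|w|$ and has conditional variance at most $C\int w^2$.

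Write $\kappa=\kappa_H$, and let $\iota$ be the indicator of $\{|t|\le T\}$. With $\doteq$ denoting equality up to a term free of $H$,
$$\begin{aligned}
TCV&\doteq V+\int(\kappa-\iota)^2\hat s-\frac1n\int\kappa^2\hat s,\\
TCV-UCV&=2\int\kappa(1-\iota)\hat s,\\
ISE-UCV&\doteq2(L+U)(\kappa-\iota).
\end{aligned} \tag{6.4}$$
Also $MISE\doteq E\,UCV$. Define
$$J(H)=V(H)+\int\iota(1-\kappa)^2s,\qquad F(H)=\int(1-\iota)\kappa s,\qquad \Gamma=\max_{\mathcal H_n}\frac{2F}{V+v_n}.$$
Condition (C1) gives $s(t)\ge1-M|t|^2$. Hence
$$J(H)\ge V(H)+c_1\min(|H|,1)^2,\qquad\text{and so}\qquad J\ge c_1v_n. \tag{6.5}$$

Each of the four multipliers $(\kappa-\iota)^2$, $\kappa^2/n$, $\kappa(1-\iota)$, and $\kappa-\iota$ satisfies
$$\int w^2s\le C(J+F),\qquad \int w^2+\int|w|\le C(nV+T^d)\le CnJ.$$
Since $nv_n\ge n^{1/5}$, both norms in (6.3) are at most $Cn^{-1/10}(J+F)$. For $w=\kappa(1-\iota)$, the same holds with $V+v_n$ in place of $J$.

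All these functions of $H$ have nonrandom Lipschitz constants on $\mathcal H_n$ that are polynomial in $n$. Apply Markov's inequality with large $q$ on a net of polynomial size. On an overwhelming event, $|L(w)|+|U(w)|$ then obeys the same bounds for all $H\in\mathcal H_n$, with $n^{-1/20}$ in place of $n^{-1/10}$. In particular,
$$|\hat\Gamma-\Gamma|\le Cn^{-1/20}(1+\Gamma). \tag{6.6}$$

Call a sequence in $\mathcal F_M$ *regular* if $\Gamma\log n\le3$ for large $n$. For such a sequence $F\le CJ/\log n$. On the overwhelming event, each of $ISE$, $MISE$, $UCV$, and $TCV$ therefore satisfies
$$\text{criterion}\doteq J\,\{1+O(1/\log n)\}\quad\text{uniformly on }\mathcal H_n. \tag{6.7}$$

### 6.3. Local Expansion for Regular Sequences

**Localization.** Let $H_0$ minimize the strictly convex function $J_0=V+\frac14\int\iota(t'Ht)^2s$, which is at least $J$. Put $V_0=V(H_0)$, $N=nV_0$, and $u=H_0^{1/2}t$. Equations (6.1) and (6.2) hold with $\iota s$ and $V_0$ in place of $s$ and $V^*$. They give $J_0(H_0)=(1+d/4)V_0$ and a Hessian $Q_n$ with $S\le Q_n\le2S$. Comparison with scalar matrices, together with (6.5), gives
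$$c_1v_n\le V_0\le C(T^d/n)^{4/(d+4)}.$$

By (6.5), every $H$ with $J(H)\le2J_0(H_0)$ has $|H|^2\le CV_0$. Since $T^{2d+4}/n\to0$, such matrices satisfy $|H|T^2\to0$, and hence $J(H)/J_0(H)\to1$, uniformly. This applies to $H_0$ itself. Taking $a=H_0^{-1}$ in (6.1) and using the Cauchy–Schwarz inequality gives $\operatorname{tr}H_0^{-1}\le CT^2V_0^{-1/2}=o(n)$. Thus all matrices of $\mathcal S$ between $H_0/4$ and $2H_0$ are interior to $\mathcal H_n$.

Introduce coordinates
$$H=H_0^{1/2}(I+A)H_0^{1/2},\qquad A=a/\sqrt N.$$
Convexity of $J_0$ and (6.7) show that, for each $\epsilon>0$ and all large $n$,
$$\text{criterion}(H)-\text{criterion}(H_0)\ge c_\epsilon V_0\quad\text{if }|A|\ge\epsilon, \tag{6.8}$$
with $c_\epsilon>0$. Hence all four minimizers have $A=o(1)$. Denote their $a$-coordinates by $a_I,a_M,a_U,a_T$.

**Derivatives.** On the ball $|A|\le\frac14$, every $A$-derivative $w$ of positive order of the four multipliers is bounded by $C\min(|u|^2,e^{-|u|^2/4})$. Therefore
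$$\int w^2s\le C\{V_0+F(H_0/2)\}\le CV_0,\qquad \int w^2+\int|w|\le CN.$$
By (6.3), $L(w)$ and $U(w)$ are $O(\sqrt N/n)$ in every $L^q$. Sobolev's inequality on the ball, applied with higher derivatives, gives the same bound for their suprema.

From now on, multiply each criterion by $n$ and regard it as a function of $a$. Uniformly on the ball and in every $L^q$, its centered part has gradient $O(1)$ and Hessian $O(N^{-1/2})$. The Hessian of its mean differs from that of $nJ_0$ by
$$O\big(|H_0|T^2+F(H_0/2)/V_0+1/N\big)=o(1).$$
On an overwhelming event, the four Hessians are therefore bounded, uniformly positive definite, and equal to
$$Q_n+O(|A|)+o(1). \tag{6.9}$$
On this event $a_I-a_U$ and $a_I-a_M$ have bounded moments of every order. By (6.3) with $w=\iota$, we may also assume that $\hat R=R_n+o(1)$, where $R_n=\int\iota s\in[c_1,M]$.

**Gradients.** With $\kappa_0=e^{-|u|^2/2}$, define linear forms in $b\in\mathcal S$ by
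$$W(b)=\tfrac n{\sqrt N}U\big((u'bu)\kappa_0\big),\qquad W^\circ(b)=\tfrac n{\sqrt N}U\big((u'bu)\kappa_0^2\big),$$
$$\xi(b)=\tfrac n{\sqrt N}L\big((u'bu)\iota\big),\qquad \mu_H(b)=\tfrac n{\sqrt N}\int(1-\iota)(u'bu)\kappa_Hs.$$
The variance of $nN^{-1/2}L(w)$ is at most $MV_0^{-1}\int w^2s$. This tends to zero when $w$ is $u'bu$ times $\kappa_0-\iota$, $\kappa_0^2-\iota$, or $\kappa_0(1-\iota)$. Also $nN^{-1/2}U((u'bu)\kappa_0\iota)\to0$ in $L^2$, because $T^d=o(N)$.

Now use (6.4) and the identity $ISE-MISE=(1-n^{-1})(2L+U)(\kappa^2)-2L(\kappa)$. At any point with $A=o_p(1)$, the gradients of $n(ISE-UCV)$, $n(ISE-MISE)$, and $n(TCV-UCV)$ are, up to $o_p(1)$,
$$-(W+\xi),\qquad-(W^\circ+\xi),\qquad-(W+\mu_H).$$

Let $\mu_n$ be the nonrandom form $\mu_{H_{MISE}}$. Since $a_U-a_M=O_p(1)$, the ratio of the multipliers $\kappa_H$ at these two points is $1+o_p(1)$, uniformly on $|u|\le\log n$. The remaining frequencies contribute $o(1)$ to either form. Hence
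$$|\mu_{\hat H_{UCV}}-\mu_n|=o_p(1+\mu_n(I)).$$

Pass to a subsequence along which $Q_n\to Q$, $R_n\to R$, and $\operatorname{Cov}\xi\to\Omega$. Integrating (6.9) between the minimizers gives
$$\begin{aligned}
a_I-a_U&=Q^{-1}(W+\xi)+o_p(1),\\
a_I-a_M&=Q^{-1}(W^\circ+\xi)+o_p(1),\\
a_T-a_U&=Q^{-1}(\mu_n+W)+o_p(1+|\mu_n|).
\end{aligned} \tag{6.10}$$
In these coordinates the norm of Section 3.2 converges to $\|y\|^2=Q(y)/2$. For $A=o(1)$,
$$n\big[ISE(H)-\min ISE\big]=\|a-a_I\|^2\{1+o(1)\}. \tag{6.11}$$

The base point $H_0$ may be replaced, here and in Section 6.4, by any nonrandom $H_0'\in\mathcal S$ with $H_0^{-1}H_0'\to I$. Equation (6.1) then holds up to $o(V_0)$, and the estimates are unaffected.

### 6.4. The Limiting Distribution

**Lemma 6.1.** *Along the subsequence above, $W$ and $\xi$ converge jointly to independent centered normal forms with covariances $2RS$ and $\Omega$. The same holds for $W^\circ$ and $\xi$, with $2^{-d/2-2}\cdot2RS$ in place of $2RS$.*

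*Proof.* Let $h_b$ be $N^{-1/2}$ times the inverse transform of $(u'bu)\kappa_0$. By scaling,
$$R(h_b)=S(b),\qquad \sup|h_b|\le C\sqrt N,\qquad \int|h_b|\,dx\le C/\sqrt N.$$
Let $\bar h_b(x,y)$ be $h_b(x-y)$ centered in both variables, and let $B_b$ be the operator on $L^2(f)$ with this kernel. Its norm is $O(N^{-1/2})$, as is that of the uncentered operator.

The Fourier transform of $h_b^2$ is a fixed continuous function of $u$. It equals $S(b)$ at zero and is bounded by $Ce^{-|u|^2/8}$. Splitting its integral against $s$ at $|t|=T$ gives
$$\operatorname{tr}B_b^2=Eh_b(X_1-X_2)^2+o(1)=R_nS(b)+O(F(H_0/4))+o(1)\to RS(b). \tag{6.12}$$

Write $\xi(b')=n^{-1/2}\sum_j\gamma_{b'}(X_j)$. The function $\gamma_{b'}$ is centered and has bounded variance. By the Cauchy–Schwarz inequality it is bounded by $CT^{d/2}$. Then $W(b)+\xi(b')$ is the sum of the martingale differences
$$D_j=\frac{\gamma_{b'}(X_j)}{\sqrt n}+\frac2{n-1}\sum_{i<j}\bar h_b(X_i,X_j).$$
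Since $\sup_xE\bar h_b(x,X)^2\le C$ and $E\bar h_b^4\le CN$, we have
$$\sum_jED_j^4\le C(T^d/n+1/n+N/n^2)\to0.$$

The sum of the conditional variances has mean $E\gamma_{b'}^2+2\operatorname{tr}B_b^2+o(1)$. Its random part consists of three terms:

- a cross term, with variance $O(E(B_b\gamma_{b'})^2)$;
- diagonal terms, with variance $O(1/n)$;
- off-diagonal terms, with variance $O(\operatorname{tr}B_b^4)$.

All three variances tend to zero. A martingale array with $\sum ED_j^4\to0$ and total conditional variance converging in probability to a constant is asymptotically normal with that variance (Hall and Heyde 1980, Corollary 3.1). The variance here is $2RS(b)+\Omega(b')$, so the Cramér–Wold device applies. Replacing $\kappa_0$ by $\kappa_0^2$ multiplies $R(h_b)$ by $2^{-d/2-2}$ and changes nothing else. ∎

Let $Z$ and $Z'$ be the independent limits of $Q^{-1}W$ and $Q^{-1}\xi$, and put $\Lambda=Q^{-1}S$. In an orthonormal basis for $\|\cdot\|$, the covariance $\Sigma$ of $Z$ has the eigenvalues of $R\Lambda$. Put
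$$\mathcal A=E\|Z\|^2=R\operatorname{tr}\Lambda,\qquad \mathcal I=E\|Z'\|^2=\tfrac12\operatorname{tr}Q^{-1}\Omega.$$
Equations (6.10) and (6.11), with the moment bounds, give
$$r_n(f_n,\hat H_{UCV})\to\mathcal I+\mathcal A,\qquad r_n(f_n,H_{MISE})\to\mathcal I+2^{-d/2-2}\mathcal A. \tag{6.13}$$

### 6.5. Proof of Theorem 3.1

It suffices to show that along any subsequence of any sequence $f_n\in\mathcal F_M$, there is a further subsequence on which the difference of regrets has a nonpositive limit.

If $\Gamma\log n>3$ along a subsequence, then (6.6) gives $\hat\omega=0$ on an overwhelming event, and the difference tends to zero.

Otherwise we may take the sequence to be regular, with the limits of Section 6.3. By (6.6), we may also assume that $\hat\omega$ converges in probability to a constant $\omega\in[0,1]$. Finally, we may assume that either $|\mu_n|\to\infty$ or $Q^{-1}\mu_n\to\theta$.

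The coordinate of $\hat H_K$ is $a_U+\hat\omega\,g(a_T-a_U)$, where $g(y)=y-\delta_K(y)$. The function $g$ is jointly continuous in $y$ and the estimated quantities, and
$$\|g(y)\|\le\min\Big\{\sqrt{\hat c}+\sqrt{K\hat R},\ (\hat c+K\hat R)/\|y\|\Big\}.$$
The step is therefore bounded on the overwhelming event, so the selector stays in $\mathcal H_n$ and its loss is uniformly integrable there. Moreover $\hat c\to c=2(\operatorname{tr}\Sigma-2\lambda_{\max}(\Sigma))_+$.

If $|\mu_n|\to\infty$, then (6.10) shows that the step tends to zero in probability. The regret tends to $\mathcal I+\mathcal A$.

In the other case, put $Y=\theta+Z$, and let $\delta_K$ and $\mathcal C$ be defined with the limiting quantities. Since $Z'$ is centered and independent of $Z$,
$$r_n(f_n,\hat H_K)\to E\|\omega g(Y)-Z-Z'\|^2=\mathcal I+E\big\|(1-\omega)Z+\omega\{\delta_K(Y)-\theta\}\big\|^2. \tag{6.14}$$
By convexity, it remains to show that $E\|\delta_K(Y)-\theta\|^2\le\mathcal A$.

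Since $\mu_n(b)\ge0$ for $b\succeq0$, we have $\theta\in\mathcal C$. Projection onto $\mathcal C$ cannot increase the distance to $\theta$, so
$$\|\delta_K(Y)-\theta\|\le\|\delta_0(Y)-\theta\|. \tag{6.15}$$
Let $g_0(y)=\min(1,c/\|y\|^2)y$, which is Lipschitz. Gaussian integration by parts gives
$$E\|\delta_0(Y)-\theta\|^2-\mathcal A=E\big[\|g_0(Y)\|^2-2\operatorname{tr}\Sigma\nabla g_0(Y)\big].$$
On $\|Y\|^2<c$, the integrand is $\|Y\|^2-2\operatorname{tr}\Sigma\le0$. On $\|Y\|^2>c$, it is
$$\frac c{\|Y\|^2}\Big(c-2\operatorname{tr}\Sigma+\frac{4Y'\Sigma Y}{\|Y\|^2}\Big)\le0.$$
Comparison with (6.13) completes the proof. ∎

### 6.6. Proofs of Theorems 2.1, 3.2, and 3.3

Let $f_n\Rightarrow f$. Then $F\le CT^{-2d-4}=o(v_n/\log n)$, so the sequence is regular and $\omega=1$. The fourth moments of $\iota s$ converge to those of the squared characteristic function of $f$, and hence $H^{*-1}H_0\to I$. The low-pass second derivatives of $f_n$ converge in $L^2$, and $f_n\to f$ uniformly. Thus $\Lambda$, $\mathcal A$, and $\mathcal I$ are those of (2.2), after a change of coordinates. Uniformly on $|A|\le\frac14$,
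$$|\mu_H|\le C\sqrt{n/V_0}\,|H_0|\int(1-\iota)|t|^2s\le C\sqrt n\,T^{-2d-2}\to0.$$

**Theorem 2.1.** The two limits are (6.13). In the last assertion, the coordinate of $\hat H$ is $a_M+o_p(1)$, because $\sqrt N$ has order $n^{d/(2d+8)}$. Apply (6.11) and Fatou's lemma. ∎

**Theorem 3.2.** The bound on $\mu_H$ gives $a_T-a_U$ bounded moments. By (6.10), $a_I-a_T=Q^{-1}\xi+o_p(1)$, which proves the assertion about $\hat H_{TCV}$. Equation (6.14) with $\theta=0$ gives the limit for $\hat H_K$, with
$$\alpha_K=E\|\delta_K(Z)\|^2/\mathcal A.$$
By (6.15), $\alpha_K\le\alpha_0$.

Let $2<p\le p(f)$. We can write $p\|Z\|^2/\mathcal A=\sum w_iG_i$, where the $G_i$ are independent $\chi^2_1$ variables, $0<w_i\le1$, and $\sum w_i=p$. Split $G_i$ into independent $\chi^2_{w_i}$ and $\chi^2_{1-w_i}$ parts. The first part has conditional mean $w_iG_i$ given $G_i$. Thus $\sum w_iG_i$ is a conditional expectation of a $\chi^2_p$ variable.

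Also $pc/\mathcal A=2p\{1-2/p(f)\}\ge x_0$, where $x_0=2p-4$. The function $(x-x_0)_+^2/x$ is convex, so Jensen's inequality gives
$$\alpha_0\le\frac1pE\frac{(\chi^2_p-x_0)_+^2}{\chi^2_p}<1. \tag{6.16}$$
The first inequality is an equality when the eigenvalues are equal and $p=k$.

Let $\Psi_m=P(\chi^2_m>x_0)$. The expectation in (6.16) equals $p\Psi_{p+2}-2x_0(\Psi_p-\Psi_{p-2})$. Since $x_0(\Psi_p-\Psi_{p-2})=p(\Psi_{p+2}-\Psi_p)$, it equals $p\rho(p)$. This proves (a) and (b).

Let $\pi_m$ be the $\chi^2_m$ density. The same expectation equals
$$\frac1{p-2}\int_{x_0}^\infty(x-x_0)^2\pi_{p-2}(x)\,dx.$$
For $p\ge4$ and $x\ge x_0$, the logarithmic derivative of $\pi_{p-2}$ is at most $-p/(4p-8)$. Stirling's inequality gives $\pi_m(2m)\le(2/e)^{m/2}/(4\sqrt{\pi m})$. Hence
$$\rho(p)\le128(p-2)^2p^{-4}\pi_{p-2}(x_0)\le25\,p^{-5/2}(2/e)^{p/2},\qquad p\ge4. \tag{6.17}$$
Taking $p=(k+1)/2$ gives $\alpha_K\le(2/e)^{k/4}\le e^{-k/14}$ for $k\ge7$, which is (c). ∎

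**Theorem 3.3.** By Lemma 2.1, we may take $p=\lambda_0k$. For $d=4$ this is $7.5$, and (6.17) gives $\alpha_K<.052<2^{-4}$. Each further dimension increases $p$ by at least $3$, and $(2/e)^{3/2}<2^{-1/2}$. This settles $d\ge4$.

Let $d=3$ and $K=30$. By Section 6.1, $\frac12|a|^2\le Q(a)\le\frac74|a|^2$. Identify linear forms with matrices through the trace inner product. If $x,y\in\mathcal C$, then $Qx$ and $Qy$ are positive semidefinite, so $|Qx-Qy|\le|Qx+Qy|$. Therefore $\|x-y\|^2\le\frac72\|x+y\|^2$, and the parallelogram law gives
$$\|x-y\|^2\le\tfrac{14}9(\|x\|^2+\|y\|^2).$$
Take $x=\Pi Z$ and $y=\Pi(-Z)$. Then $\|x\|^2+\|y\|^2=\langle x-y,Z\rangle$, and hence $\|x\|^2+\|y\|^2\le\frac{14}9\|Z\|^2$. Since $Z$ is symmetric,
$$E\|\Pi\delta_0(Z)\|^2\le\tfrac79E\|\delta_0(Z)\|^2.$$

Now $\delta_{30}=\Pi\delta_0$ unless $\|Z\|^2>30R$, and always $\|\delta_{30}(Z)\|\le\|Z\|$. Since $\|Z\|^2=R\sum_{i=1}^6\lambda_iG_i$ with $\lambda_i\le1$, the exceptional event contributes at most $\mathcal A\,P(\chi^2_8>30)$.

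Here $p=30/7$. The series for the incomplete gamma function gives
$$\rho(30/7)=1-\frac{(16/7)^{15/7}e^{-16/7}}{\Gamma(22/7)}\Big(2+\frac{16}{22}+\frac{16^2}{22\cdot29}+\frac{16^3}{22\cdot29\cdot36}+\cdots\Big),$$
where $\Gamma(\cdot)$ is the gamma function. The prefactor exceeds $.2610$ and the series exceeds $3.402$, so $\rho(30/7)<.1121$. Also $P(\chi^2_8>30)=691e^{-15}<.0003$. Thus
$$\alpha_{30}<\tfrac79(.1121)+.0003<.0875<2^{-7/2}.$$
The final assertion follows from Theorems 2.1 and 3.2. ∎

### 6.7. Proof of Theorem 4.1

We embed a normal location problem in the density model. The quantities $H_0,N,Q,R,\Omega,h_b,B_b,\gamma_b$ and the statistics $W,\xi$ now refer to $f_0$. Inner products of functions are in $L^2(f_0)$.

**Alternatives.** Fix $m\ge0$ and $b_0\in\mathcal S$. Since $h_I$ has a nonnegative Fourier transform, there is a smooth centered stationary Gaussian field $G$ with covariance $2m\,h_I(x-y)$. Put
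$$z=\gamma_{b_0}+G-\int Gf_0\,dx,\qquad f=f_0(1+n^{-1/2}z).$$
The covariance operator of $z$ is $2mB_I$. By (6.12), polarization, and the vanishing of the operator norms, the following have the indicated limiting means and have variances tending to zero:
$$\langle B_bz,z\rangle\to2mRS(b,I),\qquad\langle\gamma_b,z\rangle\to\Omega(b,b_0). \tag{6.18}$$

The function $\gamma_{b_0}$ and each of its derivatives are bounded uniformly in $n$, because $f_0$ has a rapidly decreasing transform. The field $G$ has variance $O(\sqrt N)$, and its derivatives have variances polynomial in $n$. A net argument gives $|z|\le N^{1/4}\log n$ on the support of $f_0$, with probability tending to one.

Condition on an event of probability tending to one on which this bound holds and (6.18) holds uniformly. For large $n$, each resulting $f$ is a density in $\mathcal F_M$. Let $P_n$ be the corresponding mixture law of the sample. If $m=0$, then $f$ is nonrandom and $f\Rightarrow f_0$.

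The difference $\eta=f-f_0$ satisfies $R(\eta)\le C\sqrt N(\log n)^2/n$. Hence $R(\eta)=o(v_n/\log n)$ and $T^4R(\eta)\to0$. Every sequence of these densities is therefore regular, admits the base point $H_0$, and has the same limits $Q,R,\Omega$ as $f_0$. By (6.13) and (4.2), the average regret of $\hat H$ over the alternatives is at most $\mathcal I+\beta\mathcal A+o(1)$. When $m=0$, (4.1) allows us to replace $\beta$ by $\alpha$.

Let $W^f$ and $\xi^f$ be the forms of Section 6.3 computed under $f$ with this base point. Changing the centering gives
$$W(b)=W^f(b)+\langle B_bz,z\rangle+2\sum_i\{(h_b*\eta)(X_i)-E_f(h_b*\eta)(X)\}.$$
The last term has variance at most $CnR(\eta)/N\to0$. Similarly, $\xi(b)-\xi^f(b)-\langle\gamma_b,z\rangle$ is centered with variance at most $CT^4R(\eta)\to0$. By Lemma 6.1, the limit law of $(W,\xi)$ under $P_n$ is its null limit shifted by the means (6.18). The density of the shifted law with respect to the null limit is
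$$\ell=\exp\{mW(I)+\xi(b_0)-\tfrac12\tau^2-\tfrac12\Omega(b_0)\},\qquad\tau^2=2m^2RS(I).$$

**The likelihood ratio.** Let $\ell_n$ be the likelihood ratio of $P_n$ to sampling from $f_0$. Let $z'$ be an independent copy of the unconditioned $z$. Write $\sigma_j$ for the eigenvalues of $2mB_I$, and $g_j$ for the coordinates of $\gamma_{b_0}$ in its eigenbasis. Using $(1+x/n)^n\le e^x$ for $x\ge-n$, we obtain
$$E_0\ell_n^2\le\{1+o(1)\}Ee^{\langle z,z'\rangle}=\{1+o(1)\}\prod_j\frac{\exp\{g_j^2/(1-\sigma_j)\}}{\sqrt{1-\sigma_j^2}}\to e^{\tau^2+\Omega(b_0)}=E\ell^2.$$
For any constant $r$, expanding the square and using the two limit laws of $(W,\xi)$ gives
$$\limsup_nE_0\{\ell_n-\min(\ell(W,\xi),r)\}^2\le E\{\ell-\min(\ell,r)\}^2.$$
Letting $r\to\infty$ shows that $\ell_n-\ell(W,\xi)\to0$ in probability under $f_0$.

**Reduction.** Let $D_n$ be the $a$-coordinate of $\hat H$ minus $a_U$. This is a statistic. By (6.8) and (6.9), the left side of (6.11) is at least $c_1\min(\|a-a_I\|^2,N)$ throughout $\mathcal H_n$ on the overwhelming event. So (4.1) implies that $D_n$ is tight under $f_0$.

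Take a subsequence on which $(D_n,Q^{-1}W,Q^{-1}\xi)$ converges under $f_0$ to $(D,Y,Y')$. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), it converges under every $P_n$ to this limit law reweighted by $\ell$. Thus the conditional law of $D$ given $(Y,Y')$ does not depend on $(m,b_0)$. Moreover $Y=\theta+Z$ and $Y'=\nu+Z'$, where
$$\theta=2mR\lambda_0I,\qquad\|\theta\|^2=R\lambda_0\tau^2,\qquad\nu=Q^{-1}\Omega b_0.$$
By (6.10), (6.11), and Fatou's lemma,
$$E\|D-(Y-\theta)-(Y'-\nu)\|^2\le\mathcal I+\beta\mathcal A,$$
with $\alpha$ in place of $\beta$ when $m=0$.

As $b_0$ varies, $\nu$ covers the support of $Z'$. Average the inequality over $\nu\sim N(0,j\operatorname{Cov}Z')$. Given $(D,Y,Y')$, the vector $Y'-\nu$ then has mean $Y'/(j+1)$ and total variance $j\mathcal I/(j+1)$. The function
$$\delta^{(j)}(Y)=E[\,Y+Y'/(j+1)-D\mid Y\,]$$
does not depend on $m$. By Jensen's inequality, its risk as an estimator of $\theta$ is at most $\beta\mathcal A+\mathcal I/(j+1)$, again with $\alpha$ in place of $\beta$ at $m=0$.

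Take a weak limit point $\delta$ of the $\delta^{(j)}$ in $L^2$ of the null law. Each risk is convex and, by Fatou's lemma, lower semicontinuous on that space, so it is weakly lower semicontinuous. Therefore
$$E_0\|\delta(Y)\|^2\le\alpha\mathcal A,\qquad E_\theta\|\delta(Y)-\theta\|^2\le\beta\mathcal A\quad\text{for all }m\ge0. \tag{6.19}$$

**The bounds.** Choose $m$ so that $\|\theta\|=(1+\sqrt\beta)\sqrt{\mathcal A}$. Then $\|E_\theta\delta\|^2\ge\mathcal A$ by (6.19), while the Cauchy–Schwarz inequality gives $\|E_\theta\delta\|^2\le\alpha\mathcal Ae^{\tau^2}$. Since
$$\tau^2=(1+\sqrt\beta)^2\operatorname{tr}\Lambda/\lambda_0\le\tfrac{20}3\beta k,$$
we obtain $\alpha\ge e^{-7\beta k}$.

Finally, let $k=\beta=1$. Rescale so that $Y\sim N(\theta,1)$ with $\theta\ge0$ and $\mathcal A=1$. Let $b(\theta)$ be the bias of $\delta$. The information inequality and (6.19) give $b^2+(1+b')^2\le1$ for $\theta>0$. Hence $|b|\le1$ and $b'\le-b^2/2$. If $b$ were negative anywhere, it would decrease without bound, so $b\ge0$. At $\theta=1$, the Cauchy–Schwarz inequality gives $1\le(E_1\delta)^2\le\alpha e$. ∎
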